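\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=25mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\vol}{vol}

\title{Sharp Bounds on the Bayesian Task Error in Linear Neural Networks with Concept Bottleneck Structure and Multitask Formulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A concept bottleneck model (CBM) explains a neural network by training hidden units on labeled concepts.
The multitask formulation appends the concepts to the output instead.
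Hayashi and Sawada compared the two through the real log canonical threshold (RLCT), which gives the Bayesian generalization error of the task and the concepts together.
However, the RLCT does not say how much of this error falls on the task.
In this study, we determine how far their results extend to the task error.
For linear networks of any depth with concepts in any layers, we prove that the asymptotic Bayesian error is at most that of least squares in every direction, whatever the prior.
For the three-layered CBM we deduce lower and upper bounds on the task error, and we show that the prior can produce every value between them.
We also obtain the exact range for the multitask formulation in three of its four regimes.
The results show that no comparison of RLCTs can rank the two models on the task.
Finally, we construct a CBM with non-negative encoder in which correct concept labels multiply the task error by an arbitrarily large factor.
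\end{abstract}

\section{Introduction}

Neural networks are used in fields where a prediction has to come with a reason.
The concept bottleneck model (CBM) \cite{Koh} supplies one by routing the prediction of a task label $y$ through hidden units that are trained to match labeled concepts $c$.
The multitask formulation (Multitask) \cite{Xu} uses the same data, but treats $c$ as an additional output.
In both models, one wants to know what the concepts do to the accuracy of $y$.

Neural networks are singular statistical models, so this cannot be answered by counting parameters.
Watanabe proved that the Bayesian generalization error at sample size $n$ satisfies
\begin{equation}\label{eq:W}
\E[G_n]=\frac{\lambda}{n}+o\left(\frac1n\right),
\end{equation}
where $\lambda$ is the real log canonical threshold (RLCT) \cite{WBook,WReg}.
RLCTs are known for three-layered \cite{AW} and deep \cite{Aoyagi,LR} linear networks.
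Hayashi and Sawada studied the RLCTs of three-layered linear CBM and Multitask and derived a rule for choosing between them \cite{HS}.
They later bounded the RLCT of partial CBM \cite{HS2}.

In these two works, $G_n$ is the error of predicting the pair $(y,c)$.
We study the error $G_n^{\mathrm y}$ of predicting $y$ and its coefficient $\mu=\lim n\E[G^{\mathrm y}_n]$.
Since $G_n^{\mathrm y}\le G_n$, Eq.~(\ref{eq:W}) gives $0\le\mu\le\lambda$.
To our knowledge, nothing better was known for singular CBM or Multitask, even when $\lambda$ is known exactly.
This bound is weak: with $N$ inputs, $K$ concepts and a scalar task, CBM has $\lambda\ge KN/2$, whereas least squares without concepts has coefficient $N/2$.

Related questions have been studied in other settings.
The task error of point estimators in linear models with auxiliary labels is analyzed in \cite{Koh,Liu,Mil}.
Yamazaki et al.\ bounded the Bayesian error when the training and test distributions differ \cite{Yam}.
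In decision theory, Matsuda and Strawderman extended Stein's theorem \cite{Stein} by showing that matrix superharmonic priors dominate least squares for every linear combination of the columns of a mean matrix \cite{MS}.
Their result holds at all true parameters, for specially designed priors.
Ours is asymptotic at a fixed true distribution, for arbitrary priors on the weights and all linear functionals.

In this study, we prove that the normalized error matrix $\Sigma$ of a Bayesian linear network satisfies $\Sigma\preceq I$.
Eq.~(\ref{eq:W}) gives only its trace.
With $M$ task outputs, it follows that $\mu\le MN/2$, regardless of the number and position of the concepts.
We then find the exact range of $\mu$ in three-layered CBM.
Unlike $\lambda$, it depends on the concept weight $\gamma$, on the size of the true weights and, for linearly dependent concepts, on the prior.

Section \ref{sec:frame} fixes the framework.
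Section \ref{sec:main} states the Main Theorems.
Section \ref{sec:exp} extends the first one to categorical variables and shows that it fails beyond linear networks.
Section \ref{sec:disc} discusses limitations and model selection, and Section \ref{sec:conc} concludes.
Appendix \ref{app:slt} contains the singular learning theory that we need, and Appendix \ref{app:proof} contains the proofs.

\section{Framework of Bayesian Inference}\label{sec:frame}

The data are $n$ independent copies of $(x,y,c)\in\R^N\times\R^M\times\R^K$.
We assume that $\mathscr X=\E[xx^\top]$ is finite and positive definite, and that the conditional density of $(y,c)$ is $q(y,c|x)=p(y,c|w_0,x)$ for a model $p$ with parameter $w\in\R^d$.
Given a prior density $\varphi$, we write $\langle\cdot\rangle$ for the posterior average.
The predictive density is $p^*(y,c|x)=\langle p(y,c|w,x)\rangle$.
The generalization error and the \emph{task error} are
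\[
G_n=\E_{x,y,c}\log\frac{q(y,c|x)}{p^*(y,c|x)},\qquad
G_n^{\mathrm y}=\E_{x,y}\log\frac{q(y|x)}{p^*(y|x)},
\]
where the expectations are over a new observation.
Thus the concepts are used in training, and $y$ is predicted from $x$ alone.

Let $\cZ$ be the set of true parameters.
At each point of $\cZ$, the Kullback--Leibler (KL) divergence from $q$ to the model has a local RLCT and a local multiplicity.
In our models it is locally comparable to a polynomial, so these take finitely many values.
Let $\lambda$ be the least local RLCT and $m$ the largest multiplicity that accompanies it.
We call $\varphi$ \emph{admissible} if it is continuous on $\R^d$, has compact support, and is positive at some point whose local pair is $(\lambda,m)$.
The last condition holds whenever $\varphi$ is positive on a sufficiently large ball.
All admissible priors have the same RLCT.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\pr_T$ is the orthogonal projection onto $T$, $\preceq$ is the positive semidefinite order, and $[\,\cdot\,;\,\cdot\,]$ is vertical concatenation.

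\section{Main Theorems}\label{sec:main}

Put $D=M+K$ and $z=[y;\sqrt\gamma\,c]$, where $\gamma>0$ is the precision of the concept labels, as in \cite{HS}.
Let $\Pi$ be the projection of $\R^D$ onto the first $M$ coordinates.
It acts on $\R^{D\times N}$ by left multiplication.

\begin{defi}[Linear Network with Concepts]\label{def:net}
There are layers $0,1,\dots,L$ of widths $d_0=N,d_1,\dots,d_L$.
Each layer $l\ge1$ has a parent $l^-<l$ and a weight $W_l\in\R^{d_l\times d_{l^-}}$.
Put $w=(W_l)_l$, $X_0=I$ and $X_l=W_lX_{l^-}$.
The model is
\[
z\sim\mathcal N(\Theta(w)x,I_D),\qquad \Theta(w)=[P_LX_L;\dots;P_1X_1],
\]
where the $P_l$ are fixed matrices, possibly with no rows, and $\Theta$ is not constant.
We write $\Theta_0=\Theta(w_0)$ and $r=\rank\Theta_0$.
\end{defi}

This definition covers partial CBM, concepts in several layers, and separate deep heads.
It also covers the two models of \cite{HS}.

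\begin{defi}[CBM and Multitask]
CBM is the model $\Theta=[AB;\sqrt\gamma B]$ with $A\in\R^{M\times K}$ and $B\in\R^{K\times N}$; here $r=\rank B_0$.
Multitask is the model $\Theta=UV$ with $U\in\R^{D\times H}$, $V\in\R^{H\times N}$ and $\gamma=1$.
Their \emph{deep versions} replace $B$ or $V$ by a product of weight matrices of any widths.
\end{defi}

Let $\Delta_n=\sqrt n(\langle\Theta\rangle-\Theta_0)\mathscr X^{1/2}$, regarded as a vector in $\R^{DN}$.
With this normalization, the least squares estimator has asymptotic covariance $I$.

\begin{thm}[Main Theorem 1]\label{thm:1}
For every linear network with concepts, every true parameter and every admissible prior, the limits $\Sigma=\lim\E[\Delta_n\Delta_n^\top]$ and $\mu=\lim n\E[G_n^{\mathrm y}]$ exist, and
\[
0\preceq\Sigma\preceq I,\qquad \tr\Sigma=2\lambda,\qquad \mu=\tfrac12\tr(\Pi\Sigma).
\]
In particular,
\begin{equation}\label{eq:univ}
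\lambda-\frac{KN}{2}\le\mu\le\frac{MN}{2}.
\end{equation}
\end{thm}

For CBM and Multitask we can be more precise.
Let $F_0\subset\R^D$ be the column space of $\Theta_0$.
Let $\omega_1\ge\dots\ge\omega_{D-r}$ be the eigenvalues of the quadratic form $u\mapsto|\Pi u|^2$ on $F_0^\perp$, and put
\[
\mu_0=\frac12\Big\{MN-(N-r)\sum_i\omega_i\Big\}.
\]
This is the task coefficient of the regular model of matrices of rank exactly $r$.
In CBM, let $s_1^2\le\dots\le s_M^2$ be the eigenvalues of $A_0\pr_{\im B_0}A_0^\top$. Then
\begin{equation}\label{eq:omega}
\omega_i=\frac{\gamma}{\gamma+s_i^2}\quad(i\le M),\qquad \omega_i=0\quad(i>M).
\end{equation}

\begin{thm}[Main Theorem 2]\label{thm:2}
CBM has $\lambda=(KN+Mr)/2$ and $m=1$.
As $\varphi$ runs over the admissible priors, the values of $\mu$ form an interval with end points
\[
\mu_0\qquad\text{and}\qquad \mu_0+\frac{N-r}{2}\sum_{i=1}^{K-r}\omega_i .
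\]
The lower bound $\mu\ge\mu_0$ also holds for every deep version of CBM.
\end{thm}

The value of $\lambda$ is elementary.
It agrees with the value $(M+N)K/2$ of \cite[Theorem 3.1]{HS} when $r=K$.
That theorem needs this hypothesis, because its proof infers $A=A_0$ from $AB_0=A_0B_0$.
If $r=K$ or $r=N$, our interval is a point. Otherwise it has positive length.
If $K-r\ge M$, its upper end is $MN/2$, and if $A_0B_0=0$, its lower end is $\lambda-KN/2$.
Hence both bounds in (\ref{eq:univ}) are best possible.

\begin{thm}[Main Theorem 3]\label{thm:3}
Multitask and its deep versions satisfy $\mu_0\le\mu\le MN/2$ for every admissible prior.
For three-layered Multitask, the following hold.
\begin{enumerate}
\item If $N+H<D+r$, the values of $\mu$ form an interval with end points
\[
\mu_0+\frac{N-r}{2}\sum_{i=D-H+1}^{D-r}\omega_i\qquad\text{and}\qquad
\mu_0+\frac{N-r}{2}\sum_{i=1}^{H-r}\omega_i .
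\]
\item If $D+H<N+r$, then $\mu=\mu_0+\frac{H-r}{2}\sum_i\omega_i$ for every admissible prior.
\item If $N+D<H+r$, then $\mu=MN/2$ for every admissible prior.
\end{enumerate}
\end{thm}

These are three of the four regimes in \cite[Theorem 3.2]{HS}.
The end points in Theorems \ref{thm:2} and \ref{thm:3} are unchanged if the priors must also be smooth and positive on a prescribed ball.

\begin{proof}[Sketch of Proof of Theorem \ref{thm:1}]
Take $\mathscr X=I$.
After normalization, the prior of $\sqrt n(\Theta-\Theta_0)$ converges to a homogeneous measure $\rho$.
The matrix $\Sigma$ is the risk at the origin of the Bayes estimator of a normal mean with prior $\rho$.
In general we cannot compute $\rho$.
However, near each true parameter, $\Theta-\Theta_0$ is linear in a group of coordinates that vanish there, up to a small relative error.
A differentiation argument then shows that $\rho$ gives a symmetric convex set at least as much mass as any of its translates.
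We apply this to a smoothing of the reciprocal of the marginal likelihood $Z$, which is even and log-concave.
The result is $\E[Z(\xi)/Z(\xi+b)]\le1$ for a standard normal $\xi$ and every $b$.
The second-order term in $b$ yields $\Sigma\preceq I$.
\end{proof}

\section{Expansion of Main Theorems}\label{sec:exp}

As in \cite[Section 4]{HS}, the task may be a softmax classification and the concepts may be Bernoulli variables with sigmoid link.
In that case $\Theta(w)x$ denotes the vector of natural parameters.
For a task with $M$ classes, it contains the $M-1$ differences of logits.
Such a $\Theta$ again has the form of Definition \ref{def:net}.

\begin{thm}[Expansion of Theorem \ref{thm:1}]\label{thm:cat}
Suppose that $x$ is bounded, that the task is Gaussian or categorical, and that each concept is Gaussian or Bernoulli.
For every admissible prior, $\mu$ exists and satisfies (\ref{eq:univ}), with $M-1$ in place of $M$ if the task is categorical.
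\end{thm}

The linearity of the network cannot be relaxed in the same way.
Consider a scalar regression task with nonzero true coefficients.
A linear chain without concepts has coefficient $N/2$, by Theorem \ref{thm:3} with $K=0$.
Theorem \ref{thm:1} therefore says that concept labels never increase its task coefficient.
Now restrict the encoder to non-negative weights, as is done for interpretability in non-negative matrix factorization.
We parametrize it as $B=V\circ V$, where $\circ$ is the entrywise product.

\begin{thm}[Unbounded Harm from Correct Concepts]\label{thm:harm}
Let $M=1$, $N>K\ge2$ and $\mathscr X=I$.
Consider CBM with $B=V\circ V$ and parameter $(A,V)$.
Let $A_0=(1,\dots,1)$ and $B_0=(B'\ \ 0)$, where $B'$ is an invertible $K\times K$ matrix with positive entries.
Then $\mu$ is the same for all admissible priors, and
\[
\lim_{\gamma\to0}\mu=\frac K2+\frac{K(N-K)}4,\qquad
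\lambda=\frac{K(K+1)}2+\frac{K(N-K)}4 .
\]
Without concept labels, the same network has task coefficient at most $N/2$ for every admissible prior.
\end{thm}

For $N=2K$ and a small fixed $\gamma$, the concept labels thus multiply the task error by more than $K/4$, although the model is correctly specified.
For $N\gg K$, the ratio $\mu/\lambda$ is close to $1$, so the trivial bound $\mu\le\lambda$ cannot be improved by a constant factor in this class.
The proof also shows that the upper bound in (\ref{eq:univ}) fails for three-layered CBM with the activation $t\mapsto t^2$.

\section{Discussion}\label{sec:disc}

This study has two limitations.
First, the true distribution is fixed as $n\to\infty$.
If it approaches a singularity as $n$ grows, the Bayesian error can exceed that of a regular model \cite{WA}, and we claim no uniformity.
Second, we have not determined the exact range of $\mu$ in the remaining regime of Multitask or for deep networks.
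There we have only the bounds in Theorems \ref{thm:1}--\ref{thm:3}.

We now turn to model selection.
Proposition 5.1 of \cite{HS} chooses between CBM and Multitask by comparing their RLCTs.
The next result shows that no rule of this kind exists for the task error, even if the rule may use the whole true distribution.

\begin{prop}[Comparison of CBM and Multitask]\label{prop:cmp}
Let $\gamma=1$, $H=K>r$ and $N>M+2K-r$, and let both models have the true matrix $\Theta_0=[A_0B_0;B_0]$.
The RLCT of Multitask is smaller than that of CBM by $(K-r)(N-M-K)/2>0$.
The task coefficient of Multitask does not depend on the prior, and it lies in the interior of the interval of task coefficients of CBM.
\end{prop}

For example, let $M=r=1$ and let $A_0B_0$ be small.
The task coefficient of Multitask is about $K/2$.
That of CBM ranges from about $1/2$ to $N/2$, while its RLCT stays fixed.
Either model can therefore win by an arbitrarily large factor.

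The proof of Theorem \ref{thm:2} shows what decides the outcome.
If the concepts are linearly dependent, the true distribution does not determine $A$ on $(\im B_0)^\perp$.
These weights nevertheless multiply the estimation error of $B$.
A prior that keeps them near zero approaches $\mu_0$, and suitable large values approach the upper end.

\section{Conclusion}\label{sec:conc}

We have shown that the asymptotic Bayesian error of a linear network with concepts is bounded by that of least squares in every direction.
This gave the exact range of the task error in three-layered CBM and in three regimes of Multitask.
The RLCT does not rank the two models on the task, and beyond linear networks correct concept labels can do unbounded harm.
It remains to find the exact range in the fourth regime of Multitask, and to decide which nonlinear activations preserve Theorem \ref{thm:1}.

\appendix

\section{Singular Learning Theory}\label{app:slt}

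We reduce the problem to the estimation of a normal mean.
The method is Watanabe's renormalized posterior \cite{WBook,WReg}.
We give proofs because we need the whole error matrix.
In this appendix, $\Theta$ is any nonconstant polynomial map.

We assume $\mathscr X=I$ from now on.
For a linear network this amounts to a linear change of $x$ and of the weights attached to the input, which preserves $r$, $F_0$ and the $s_i$.
Put
\[
f(w)=\Theta(w)-\Theta_0,\qquad \theta=\sqrt n f(w)\in\R^{DN},\qquad \kappa_n=n^\lambda/(\log n)^{m-1}.
\]
Then $\cZ=f^{-1}(0)$.
Let $\bar\rho_n$ be the image of $\kappa_n\varphi(w)dw$ under $w\mapsto(w,\theta)$, and let $\rho_n$ be its $\theta$-marginal.
A \emph{cone measure of degree $2\lambda$} is a nonzero Radon measure $\rho$ with $\rho(tS)=t^{2\lambda}\rho(S)$ for all $t>0$.
The letter $C$ denotes constants that do not depend on $n$.

\begin{lem}\label{lem:limit}
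Let $\varphi\ge0$ be continuous with compact support.
Then $\rho_n(|\theta|\le R)\le CR^{2\lambda}$ for $R\ge1$ and $n\ge2$.
The measures $\bar\rho_n$ converge vaguely to a measure $\bar\rho$ that is linear in $\varphi$ and is carried by $(\cZ\cap\{\varphi>0\})\times\R^{DN}$.
If $\varphi$ is admissible, its $\theta$-marginal $\rho$ is a cone measure of degree $2\lambda$.
\end{lem}

\begin{proof}
Resolution of singularities \cite{Hironaka,Atiyah} gives a proper analytic map $g$, an isomorphism off $\cZ$, such that in local charts $|f(g(u))|^2$ and $|\det g'(u)|$ are $u^{2k}$ and $|u^h|$ times positive functions.
Hence $f(g(u))=u^ka(u)$ with $a$ analytic and nowhere zero.
Over all charts, $2\lambda$ is the least ratio $(h_i+1)/k_i$, and $m$ is the largest number of indices in one chart that attain it.

Let $\Psi$ be continuous with compact support.
By a partition of unity and a split into orthants, $\int\Psi\,d\bar\rho_n$ is a finite sum of terms
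\[
\kappa_n\int_{[0,1]^d}\Psi\big(g(u),\sqrt n\,u^ka(u)\big)\,\varphi(g(u))\,\chi(u)\,u^h\,du
\]
with $\chi\ge0$ continuous.
Write $u=(v,u')$, where $v$ consists of the $j\le m$ coordinates with $h_i+1=2\lambda k_i$, and let $k',h'$ be the exponents of $u'$.
The function $u'^{\,h'-2\lambda k'}$ is integrable.

If $j=0$, use $1\{u^k\le\varepsilon\}\le(\varepsilon/u^k)^{2\lambda+\eta}$.
A small $\eta>0$ shows that the term tends to zero, and $\eta=0$ gives the growth bound.

If $j\ge1$, the variable $s=\prod v_i^{k_i}$ has density proportional to $s^{2\lambda-1}(\log 1/s)^{j-1}$.
Given $s$, the vector $(k_i\log v_i/\log s)_i$ is uniform on the simplex, so $v\to0$ in probability as $s\to0$.
Substitute $\tau=\sqrt n\,s\,u'^{\,k'}$.
The measure $\kappa_nu^hdu$ becomes a constant times
\[
\frac{\log^{j-1}(\sqrt n\,u'^{\,k'}/\tau)}{(\log n)^{m-1}}\;\tau^{2\lambda-1}u'^{\,h'-2\lambda k'}\,d\tau\,du',\qquad 0<\tau\le\sqrt n\,u'^{\,k'} .
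\]
The first factor is at most $C(1+\log_+(1/\tau))^{m-1}$, which gives the growth bound.
By dominated convergence, the term tends to zero if $j<m$.
If $j=m$, it tends to a positive constant times
\[
\iint\Psi\big(g(0,u'),\tau a(0,u')\big)\,\varphi(g(0,u'))\,\chi(0,u')\,\tau^{2\lambda-1}u'^{\,h'-2\lambda k'}\,d\tau\,du' .
\]
The remaining claims follow from this formula, since admissibility makes at least one such measure nonzero.
\end{proof}

For a cone measure $\rho$ and a standard normal vector $\xi$, put
\[
Z(\xi)=\int e^{\xi\cdot\theta-|\theta|^2/2}d\rho(\theta),\qquad
\hat\theta=\nabla\log Z,\qquad \Sigma(\rho)=\E[\hat\theta(\xi)\hat\theta(\xi)^\top].
\]
Multiplying $\rho$ by a constant does not change $\Sigma(\rho)$.
If $\rho$ is Lebesgue measure on a subspace $T$, then $\Sigma(\rho)=\pr_T$.

\begin{lem}\label{lem:trace}
For a cone measure of degree $2\lambda$, we have $|\hat\theta(\xi)|^2\le4\lambda+|\xi|^2$ and $\tr\Sigma(\rho)=2\lambda$.
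On cone measures of a fixed degree, $\Sigma$ is vaguely continuous.
\end{lem}

\begin{proof}
Let $S(\xi)$ be the mean of $|\theta|^2$ under the probability measure $e^{\xi\cdot\theta-|\theta|^2/2}d\rho/Z(\xi)$.
Differentiating $\int e^{t\xi\cdot\theta-t^2|\theta|^2/2}d\rho=t^{-2\lambda}Z(\xi)$ at $t=1$ gives $S=2\lambda+\xi\cdot\hat\theta$.
Since $|\hat\theta|^2\le S$, we get $S\le4\lambda+|\xi|^2$.
Gaussian integration by parts gives $\E[\xi\cdot\hat\theta]=\E[S-|\hat\theta|^2]$, so $\E|\hat\theta|^2=2\lambda$.
Under vague convergence, homogeneity controls the tails, so $\hat\theta$ converges pointwise.
Dominated convergence proves the last claim.
\end{proof}

\begin{lem}\label{lem:risk}
For an admissible prior, $\E[\Delta_n\Delta_n^\top]\to\Sigma(\rho)$ and $n\E[G_n^{\mathrm y}]\to\frac12\tr(\Pi\Sigma(\rho))$.
\end{lem}

\begin{proof}
Put $S_n=n^{-1}\sum x_ix_i^\top$, $\xi_n=n^{-1/2}\sum(z_i-\Theta_0x_i)x_i^\top$ and $Q_n(\theta)=\frac12\tr(\theta S_n\theta^\top)$.
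The posterior of $\theta$ is proportional to $e^{\xi_n\cdot\theta-Q_n(\theta)}d\rho_n$.
By convexity of the KL divergence, the contribution of an input $x$ to $nG_n^{\mathrm y}$ is at most $C|x|^2\langle|\theta|^2\rangle$.
Thus $nG_n^{\mathrm y}$ and $|\Delta_n|^2$ are at most $C\langle|\theta|^2\rangle$, which is at most $Cn$.

The event $S_n\succeq I/2$ fails with exponentially small probability, by truncation of the inputs and Hoeffding's inequality.
We may therefore restrict to it.
Bound the normalizing constant of the posterior from below by the integral over $|\theta|\le1$, and use the growth bound in the numerator.
For a small constant $c_0>0$ and large $n$, this gives
\begin{equation}\label{eq:tail}
\langle e^{c_0|\theta|^2}\rangle\le\exp\{C(1+|\xi_n|^2+\tr S_n)\}.
\end{equation}
The variables $|\xi_n|^2$ and $\tr S_n$ converge in law and have the same means as their limits, so they are uniformly integrable.
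By Jensen's inequality, so is $\langle|\theta|^2\rangle$.
It remains to prove convergence in law.

By Skorokhod's theorem, we may assume that almost surely $\xi_n\to\xi$, $S_n\to I$, and $Q_n\to|\cdot|^2/2$ locally uniformly.
Fix such a realization.
Lemma \ref{lem:limit} and (\ref{eq:tail}) give $\Delta_n=\langle\theta\rangle\to\hat\theta(\xi)$.
Fix $x$ and put $t=n^{-1/2}$ and $u=\Pi\theta x$.
If $e$ is the noise in $y$, then
\[
\Lambda:=p^*(y|x)/q(y|x)=\langle e^{tu\cdot e-t^2|u|^2/2}\rangle ,
\]
and the KL divergence at $x$ is $\E_e[\Lambda-1-\log\Lambda]$.
By (\ref{eq:tail}) and Jensen's inequality,
\[
\frac{\Lambda-1}{t}\to(\Pi\hat\theta x)\cdot e,\qquad
\frac{|\Lambda-1|}{t}\le C(1+|e|)e^{Ct^2|e|^2},\qquad
\frac1\Lambda\le e^{C(1+|e|)} .
\]
Since $0\le\Lambda-1-\log\Lambda\le(\Lambda-1)^2/\Lambda$, dominated convergence in $e$ and then in $x$ gives $nG_n^{\mathrm y}\to\frac12|\Pi\hat\theta(\xi)|^2$.
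\end{proof}

\section{Proofs of Claims}\label{app:proof}

We use three classical theorems.
\begin{itemize}
\item Pr\'ekopa \cite{Prekopa}: marginals and convolutions of log-concave functions are log-concave.
\item Besicovitch \cite[Chapter 2]{Mattila}: for Radon measures $\alpha,\beta$ on $\R^d$ and $\beta$-almost every $w$, the ratio $\alpha(\mathbb B(w,\delta))/\beta(\mathbb B(w,\delta))$ of the masses of balls has a finite limit as $\delta\to0$. The limit is zero if $\alpha$ and $\beta$ are mutually singular.
\item Fan \cite{Fan}: if $0\preceq S\preceq I$, $\tr S=j$ is an integer and $Y$ is symmetric, then $\tr(YS)$ lies between the sums of the $j$ smallest and of the $j$ largest eigenvalues of $Y$.
\end{itemize}

The first lemma is a form of the block elimination used to compute RLCTs in \cite{AW,Aoyagi}.

\begin{lem}[Local Linearity]\label{lem:lin}
Let $w^0\in\cZ$ in a linear network with concepts.
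There are analytic coordinates $(a,v)$ near $w^0$ with $a(w^0)=0$, and linear maps $\mathcal L(v)$ depending analytically on $v$, such that
\[
|f(w)-\mathcal L(v)a|\le C\,|a|\,|f(w)| .
\]
\end{lem}

\begin{proof}
Write $X_l^0=X_l(w^0)$, so that $\ker X^0_{l^-}\subset\ker X_l^0$.
Put $E_0=\R^N$ and $N_l=E_{l^-}\cap\ker X_l^0$, and choose $E_l$ with $E_{l^-}=E_l\oplus N_l$.
By induction, $\R^N=E_l\oplus\ker X_l^0$.
Let $Q_l$ be the projection onto $E_l$ along $\ker X_l^0$.
Then $Q_{l^-}-Q_l$ takes values in $N_l$.
Choose a complement $J_l$ of $\im X_l^0$ in $\R^{d_l}$.

For $w$ near $w^0$, the map $X_l$ is injective on $E_l$ and $\R^{d_l}=X_lE_l\oplus J_l$.
Hence the equations
\[
X_l|_{E_l}=X_l^0|_{E_l}+e_l,\qquad
X_l|_{N_l}=X_l\alpha_l+\beta_l,\qquad
W_l|_{J_{l^-}}=X_l\alpha'_l+\beta'_l
\]
define linear maps $e_l:E_l\to\R^{d_l}$, $(\alpha_l,\beta_l):N_l\to E_l\times J_l$ and $(\alpha'_l,\beta'_l):J_{l^-}\to E_l\times J_l$, analytically in $w$.
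Conversely, any nearby values of these maps prescribe $W_l$ on $X_{l^-}E_{l^-}$ and on $J_{l^-}$.
So they determine $w$ analytically, layer by layer, and they are coordinates.
Put $a=(e_l,\alpha_l,\beta_l)_l$, which vanishes at $w^0$, and $v=(\alpha_l',\beta_l')_l$.

Define $R_l:\R^N\to\R^N$ and $\Gamma_l:\R^N\to J_l$ by $R_0=0$, $\Gamma_0=0$ and
\[
R_l=R_{l^-}+\alpha_l(Q_{l^-}-Q_l)+\alpha'_l\Gamma_{l^-},\qquad
\Gamma_l=\beta_l(Q_{l^-}-Q_l)+\beta'_l\Gamma_{l^-}.
\]
Both are linear in $a$ for fixed $v$.
We have $X_l=X_lQ_l+X_lR_l+\Gamma_l$: this is clear for $l=0$, and multiplying the identity for $l^-$ by $W_l$ gives the identity for $l$.
Since $X_lQ_l=X_l^0+e_lQ_l$, we obtain
\[
X_l-X_l^0=(e_lQ_l+X_l^0R_l+\Gamma_l)+(X_l-X_l^0)R_l .
\]
Multiply by $P_l$.
The left side becomes a block of $f$, the first term on the right is linear in $a$, and the second is that block of $f$ times $R_l=O(|a|)$.
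\end{proof}

Next, we show that $\rho$ satisfies the conclusion of Anderson's inequality \cite{Anderson}, although the prior is neither symmetric nor unimodal.

\begin{lem}\label{lem:peak}
For a linear network with concepts and an admissible prior, $\rho$ is even.
Moreover, $\rho(\mathcal C+b)\le\rho(\mathcal C)$ for every vector $b$ and every closed convex set $\mathcal C=-\mathcal C$.
\end{lem}

\begin{proof}
By exhaustion, we may take $\mathcal C$ compact.
Let $(S,S')$ be either $(\mathcal C+b,\mathcal C)$ or $(S,-S)$ with $S$ compact.
We must show $\rho(S)\le\rho(S')$.
For any linear map $\mathcal L$ and any $\delta>0$,
\begin{equation}\label{eq:and}
\vol\{|a|\le\delta:\mathcal La\in S\}\le\vol\{|a|\le\delta:\mathcal La\in S'\}.
\end{equation}
For $(S,-S)$ this is symmetry.
For $(\mathcal C+b,\mathcal C)$, the left side is even and log-concave in $b$ by Pr\'ekopa's theorem, so it is largest at $b=0$.
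The closed $\varepsilon$-neighborhoods $(S_\varepsilon,S'_\varepsilon)$ form a pair of the same kind.

Fix $\varepsilon>0$ and $w^0\in\cZ$ with $\varphi(w^0)>0$.
In the coordinates of Lemma \ref{lem:lin}, let $\mathcal U_\delta=\{|a|\le\delta,\ |v-v(w^0)|\le\delta\}$ and $\theta'=\sqrt n\mathcal L(v)a$.
For small $\delta$, the density of the prior in these coordinates varies on $\mathcal U_\delta$ by a factor of at most $1+\varepsilon$.
Also $|\theta-\theta'|\le C\delta|\theta|$ there.
So for small $\delta$ and all $n$, $\theta\in S_\varepsilon$ implies $\theta'\in S_{2\varepsilon}$, and $\theta'\in S'_{2\varepsilon}$ implies $\theta\in S'_{3\varepsilon}$.
Applying (\ref{eq:and}) for each $v$, we get
\[
\bar\rho_n(\mathcal U_\delta\times S_\varepsilon)\le(1+\varepsilon)\,\bar\rho_n(\mathcal U_\delta\times S'_{3\varepsilon}).
\]
Use this with $\delta'>\delta$, let $n\to\infty$ by the portmanteau theorem, and then let $\delta'\downarrow\delta$.
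It follows that the finite signed measure
\[
\sigma=(1+\varepsilon)\,\bar\rho(\,\cdot\times S'_{3\varepsilon})-\bar\rho(\,\cdot\times S)
\]
satisfies $\sigma(\mathcal U_\delta)\ge0$ for all small $\delta$.

We claim that $\sigma\ge0$.
Suppose that $\sigma^-\ne0$ in the Jordan decomposition $\sigma=\sigma^+-\sigma^-$.
By Besicovitch's theorem there is $w^0\in\cZ\cap\{\varphi>0\}$ such that, with $\mathbb B_\delta=\mathbb B(w^0,\delta)$,
\[
\sigma^+(\mathbb B_\delta)=o(\sigma^-(\mathbb B_\delta)),\qquad \delta^d=O(\sigma^-(\mathbb B_\delta)).
\]
For some $C>1$ we have $\mathbb B_{\delta/C}\subset\mathcal U_\delta\subset\mathbb B_{C\delta}$. Hence
\[
\sigma^-(\mathbb B_{\delta/C})\le\sigma^-(\mathcal U_\delta)\le\sigma^+(\mathcal U_\delta)\le\sigma^+(\mathbb B_{C\delta})=o(\sigma^-(\mathbb B_{C\delta})).
\]
By iteration, $\sigma^-(\mathbb B_\delta)$ decays faster than every power of $\delta$, which is a contradiction.
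Thus $\rho(S)\le(1+\varepsilon)\rho(S'_{3\varepsilon})$, and we let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By Lemmas \ref{lem:trace} and \ref{lem:risk}, the limits exist, $\Sigma=\Sigma(\rho)$, and the two trace formulas hold.
We prove $\Sigma\preceq I$.

The function $\ell=\log Z$ is convex, and it is even by Lemma \ref{lem:peak}.
Therefore $1/Z$ is bounded, even and log-concave.
By Pr\'ekopa's theorem, so is the continuous function $Y(\theta)=\E[1/Z(\theta+\xi)]$.
Applying Lemma \ref{lem:peak} to the sets $\{Y\ge s\}$ and integrating over $s$, we get
\[
\int Y(\theta+b)\,d\rho(\theta)\le\int Y(\theta)\,d\rho(\theta).
\]
If $\phi$ is the standard normal density, then $\int\phi(\xi-\theta)d\rho(\theta)=\phi(\xi)Z(\xi)$.
By Fubini's theorem, the last inequality therefore reads
\begin{equation}\label{eq:key}
\E\left[\frac{Z(\xi)}{Z(\xi+b)}\right]\le1 .
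\end{equation}

Take $b=te$ with $|e|=1$, and put $\zeta_t=\ell(\xi)-\ell(\xi+te)$.
By Lemma \ref{lem:trace}, $\ell$ grows at most quadratically.
Using (\ref{eq:key}), the evenness of $\ell$ and Gaussian integration by parts, we obtain
\begin{align*}
\E[e^{\zeta_t}-1-\zeta_t]\le-\E[\zeta_t]
&=\E\big[\ell(\xi)(e^{t\,e\cdot\xi-t^2/2}-1)\big]\\
&=\frac{t^2}2\E\big[\ell(\xi)((e\cdot\xi)^2-1)\big]+O(t^3)
=\frac{t^2}2\E\big[(e\cdot\xi)(e\cdot\hat\theta)\big]+O(t^3).
\end{align*}
The function $t^{-2}(e^{\zeta_t}-1-\zeta_t)$ is non-negative and tends to $\frac12(e\cdot\hat\theta)^2$.
Fatou's lemma and the Cauchy--Schwarz inequality give
\[
\E(e\cdot\hat\theta)^2\le\E[(e\cdot\xi)(e\cdot\hat\theta)]\le\{\E(e\cdot\hat\theta)^2\}^{1/2}.
\]
Hence $e^\top\Sigma e\le1$.
Finally, $\Pi$ and $I-\Pi$ have ranks $MN$ and $KN$ on $\R^{D\times N}$, which gives (\ref{eq:univ}).
\end{proof}

For Theorems \ref{thm:2} and \ref{thm:3} we need two more lemmas.
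Let $E\subset\R^N$ be the row space of $\Theta_0$.
For a subspace $F\supset F_0$ of $\R^D$, put
\[
T_F=\R^D\otimes E+F\otimes\R^N=(F^\perp\otimes E^\perp)^\perp .
\]
Then
\begin{equation}\label{eq:TF}
\dim T_F=Dr+(N-r)\dim F,\qquad \tr(\Pi\pr_{T_F})=Mr+(N-r)\tr(\Pi\pr_F).
\end{equation}
Write $T_0=T_{F_0}=\{\alpha\Theta_0+\Theta_0\beta\}$, where $\alpha$ and $\beta$ range over square matrices.
Since $\tr(\Pi\pr_{F_0})=M-\sum_i\omega_i$, we have $\tr(\Pi\pr_{T_0})=2\mu_0$.

\begin{lem}\label{lem:flat}
For CBM, Multitask and their deep versions, $\Sigma=\pr_{T_0}+\Sigma'$ with $0\preceq\Sigma'\preceq\pr_{T_0^\perp}$.
In particular, $\mu\ge\mu_0$.
If $2\lambda=\dim T_0+k(N-r)$ for an integer $0\le k\le D-r$, then $2(\mu-\mu_0)$ lies between $N-r$ times the sum of the $k$ smallest $\omega_i$ and $N-r$ times the sum of the $k$ largest.
\end{lem}

\begin{proof}
For small $\alpha,\beta$, there is a map $\Phi_{\alpha,\beta}$ on a ball containing the support of $\varphi$ such that $\Theta\circ\Phi_{\alpha,\beta}=(I+\alpha)\Theta(I+\beta)$, and $\Phi_{\alpha,\beta}$ tends to the identity in $C^1$ as $(\alpha,\beta)\to0$.
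To construct it, multiply the first weight by $I+\beta$ on the right.
In Multitask, multiply $U$ by $I+\alpha$ on the left.
In CBM, write $(I+\alpha)[A;\sqrt\gamma I]=[A';\sqrt\gamma I]G$ with $G$ near $I$, replace $A$ by $A'$, and multiply the preceding weight by $G$ on the left.

Now fix any $\alpha,\beta$ and let $\Phi_n=\Phi_{\alpha/\sqrt n,\beta/\sqrt n}$.
This map sends $\theta$ to $\theta+\alpha\Theta_0+\Theta_0\beta+O((1+|\theta|)/\sqrt n)$.
The image of the prior under $\Phi_n$ has a density that tends uniformly to $\varphi$, with support in a fixed compact set.
By the growth bound of Lemma \ref{lem:limit}, these images give the same limit $\rho$.
Hence $\rho$ is invariant under translations by $T_0$.
It is thus the product of Lebesgue measure on $T_0$ and a measure on $T_0^\perp$.
So $\Sigma=\pr_{T_0}+\Sigma'$ with $\Sigma'\succeq0$ supported on $T_0^\perp$, and Theorem \ref{thm:1} bounds $\Sigma'$.

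On $T_0^\perp=F_0^\perp\otimes E^\perp$, the form $|\Pi\theta|^2$ has the eigenvalues $\omega_i$, each repeated $N-r$ times.
Since $\tr\Sigma'=k(N-r)$, the last claim is Fan's theorem.
\end{proof}

Call $w\in\cZ$ \emph{clean} if, near $w$, the set $\cZ$ is a manifold of codimension $2\lambda$ along which the derivative $f'$ has rank $2\lambda$.

\begin{lem}\label{lem:attain}
The values of $\mu$ over all admissible priors form an interval.
If $m=1$ and $w$ is clean, its closure contains $\frac12\tr(\Pi\pr_{\im f'(w)})$.
The same holds for the admissible priors that are smooth and positive on a prescribed ball.
\end{lem}

\begin{proof}
Each class of priors is convex, and $\mu$ is continuous along segments by Lemmas \ref{lem:limit} and \ref{lem:trace}.
So its values form an interval.

Near a clean point $w$, choose coordinates $(a,v)$ with $\cZ=\{a=0\}$.
Then $f=\mathcal L(v)a+O(|a|^2)$ with $\mathcal L(v)$ injective, and the local pair is $(\lambda,1)$.
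Thus a smooth bump at $w$ is admissible.
The substitution $a=a'/\sqrt n$ shows that its $\rho$ is a mixture over $v$ of the images of Lebesgue measure under $\mathcal L(v)$.
As the bump shrinks, a multiple of $\rho$ tends vaguely to Lebesgue measure on $\im f'(w)$, so $\Sigma\to\pr_{\im f'(w)}$.
Mixing each bump with a sufficiently small multiple of a smooth prior that is positive on the ball changes $\mu$ arbitrarily little.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
The set $\cZ=\{B=B_0,\ AB_0=A_0B_0\}$ is affine of codimension $KN+Mr$.
On it,
\[
f'(\delta A,\delta B)=[\delta A\,B_0+A\,\delta B;\ \sqrt\gamma\,\delta B]
\]
has rank $KN+Mr$.
Therefore $\lambda=(KN+Mr)/2$, $m=1$, and all points of $\cZ$ are clean.
The image of $f'$ is contained in $T_F$ for $F=\im[A;\sqrt\gamma I]$, and equals it by (\ref{eq:TF}).

Let the columns of $O$ be an orthonormal basis of $\im B_0$, and put $A_1=A_0O$.
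Then $F_0=\im[A_1;\sqrt\gamma O]$, so the upper left $M\times M$ block of $\pr_{F_0^\perp}$ is
\[
I-A_1(A_1^\top A_1+\gamma I)^{-1}A_1^\top=\gamma(A_1A_1^\top+\gamma I)^{-1}.
\]
Its eigenvalues are the nonzero $\omega_i$.
This proves (\ref{eq:omega}), and shows that exactly $K-r$ of the $\omega_i$ vanish.
Since $2\lambda-\dim T_0=(K-r)(N-r)$, Lemma \ref{lem:flat} gives both bounds, as well as the lower bound for deep versions.

For sharpness, put $j=\min(K-r,M)$.
Let $u_1,\dots,u_j$ be orthonormal eigenvectors of $A_1A_1^\top$ for $s_1^2,\dots,s_j^2$, and let $v_1,\dots,v_j\in(\im B_0)^\perp$ be orthonormal.
Put
\[
A=A_0\pr_{\im B_0}+t\sum_{i\le j}u_iv_i^\top .
\]
Then $(A,B_0)\in\cZ$, and
\[
\tr(\Pi\pr_F)=M-\gamma\tr(AA^\top+\gamma I)^{-1}
=M-\sum_{i\le j}\frac{\gamma}{\gamma+s_i^2+t^2}-\sum_{i>j}\omega_i .
\]
By (\ref{eq:TF}), $\frac12\tr(\Pi\pr_{T_F})$ equals $\mu_0$ at $t=0$ and tends to the upper end point as $t\to\infty$.
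Lemma \ref{lem:attain} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
The first claim follows from Theorem \ref{thm:1} and Lemma \ref{lem:flat}.
By the theorem of Aoyagi and Watanabe \cite{AW}, in the three cases $m=1$ and $2\lambda$ equals $HN+r(D-H)$, $HD+r(N-H)$ and $DN$, respectively.

(1) Here $H<D$ and $2\lambda-\dim T_0=(H-r)(N-r)$, so Lemma \ref{lem:flat} gives the bounds.
Let $F\supset F_0$ have dimension $H$.
Choose $U$ with image $F$, and let $V$ be the solution of $UV=\Theta_0$.
Near $(U,V)$, the set $\cZ$ is given by $\im U\supset F_0$, with $V$ determined by $U$.
So it is a manifold of codimension $r(D-H)+HN$, along which $\im f'=T_{\im U}$ has the same dimension.
The point is therefore clean.
Take for $F$ the sum of $F_0$ and the span of eigenvectors for the $H-r$ smallest, or largest, $\omega_i$.
Then (\ref{eq:TF}) and Lemma \ref{lem:attain} give the two end points.

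(2) Here $H<N$.
We show that $\rho$ is invariant under $\theta\mapsto\Omega\theta$ for every orthogonal $\Omega$ that fixes $F_0$ pointwise.

Write $V=GO$, where $G\in\R^{H\times H}$ and $O\in\R^{H\times N}$ has orthonormal rows.
Up to a constant, $dV$ is the image of $|\det G|^{N-H}dG\,dO$, where $dO$ is the invariant measure.
With $U'=UG$ we have $\Theta=U'O$, and $(U',O)$ has a density proportional to
\[
\psi(U',O)=\int\varphi(U'G^{-1},GO)\,|\det G|^{N-H-D}\,dG .
\]

We claim that $\psi$ is continuous on $\{\rank U'\ge r\}$.
Let $(U',O)$ range over a compact subset of this set.
The integrand vanishes unless $G$ and $U'G^{-1}$ are bounded.
After multiplying $G$ on the right by the matrix of right singular vectors of $U'$, this bounds the first $r$ rows of $G^{-1}$.
Let $G_2$ consist of the last $H-r$ columns of $G$.
Jacobi's identity for the complementary minors of $G^\top G$ then gives $\det(G_2^\top G_2)^{1/2}\le C|\det G|$.
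As $N-H-D>-r$, the integrand is at most $C\det(G_2^\top G_2)^{-r/2}$.
By Gram--Schmidt, $\det(G_2^\top G_2)^{-s/2}$ is locally integrable for $s<r+1$.
The integrands are therefore uniformly integrable, and the claim follows from Vitali's theorem.

On $\{|\theta|\le R\}$, both $|U'-\Theta_0O^\top|$ and $|\Theta_0(I-O^\top O)|$ are at most $R/\sqrt n$.
The second condition places the row space of $O$ within $O(n^{-1/2})$ of the $H$-planes that contain $E$, which form a submanifold of codimension $r(N-H)$.
So $\{|\theta|\le R\}$ has measure $O(n^{-\lambda})$ with respect to $dU'dO$.
For large $n$, it lies in a fixed compact subset of $\{\rank U'\ge r\}$.
The map $U'\mapsto\Omega U'$ preserves $dU'dO$, sends $\theta$ to $\Omega\theta$, and moves points of this set by at most $2R/\sqrt n$.
Uniform continuity of $\psi$ now proves the invariance of $\rho$.

Regard $\theta_\perp=\pr_{T_0^\perp}\hat\theta$ as a $D\times N$ matrix.
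The matrix $\E[\theta_\perp\theta_\perp^\top]$ is supported on $F_0^\perp$ and commutes with every $\Omega$.
Its trace is $2\lambda-\dim T_0=(H-r)(D-r)$.
Hence it equals $(H-r)\pr_{F_0^\perp}$, and $\tr(\Pi\Sigma')=(H-r)\sum_i\omega_i$.

(3) Since $\tr\Sigma=DN$ and $\Sigma\preceq I$, we have $\Sigma=I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cat}]
The model is an exponential family with natural parameter $\eta=\Theta(w)x$.
Its log-partition function $\psi(\eta)$ is the sum of a task part and a concept part.
Since $x$ is bounded and $\varphi$ has compact support, $\eta$ stays in a compact convex set, on which $\psi''$ is bounded and uniformly positive definite.
The KL divergence is thus comparable to $|f|^2$.
The Fisher information $J$, defined by $\theta\cdot J\theta=\E[(\theta x)^\top\psi''(\Theta_0x)\,\theta x]$, is positive definite and commutes with the projection $\Pi$ onto the task rows.

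Replace $f$ by $J^{1/2}f$.
Lemmas \ref{lem:limit}, \ref{lem:lin} and \ref{lem:peak} are unaffected, so $\Sigma(\rho)\preceq I$ and $\tr\Sigma(\rho)=2\lambda$ as before.
In Lemma \ref{lem:risk}, the log-likelihood ratio is again $\xi_n\cdot\theta-Q_n(\theta)$, where the normalized score $\xi_n$ has covariance $I$.
By Taylor's theorem and the law of large numbers, $Q_n\to|\cdot|^2/2$ locally uniformly.
On the event $S_n\succeq I/2$, we also have $|\theta|^2/C\le Q_n(\theta)\le C|\theta|^2$ on the support of $\rho_n$.
The proof of that lemma therefore applies, except for the expansion of $\Lambda$ when $y$ is categorical.
In that case $y$ takes finitely many values, and $\Lambda=1+t\langle u\rangle\cdot(y-\E[y|x])+O(t^2)$, where $tu$ is the deviation of the natural parameter of the task.
This again gives $nG_n^{\mathrm y}\to\frac12|\Pi\hat\theta|^2$.
For a categorical task, $\Pi$ has rank $(M-1)N$.
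\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:harm}]
The set $\cZ=\{A=A_0,\ V\circ V=B_0\}$ is finite.
Near each of its points, the first $K$ columns of $f$, together with the entries $v_{kj}$ for $j>K$, are coordinates.
For $j>K$, the $j$-th column of $f$ is $[A;\sqrt\gamma I](v_j\circ v_j)$, where $v_j$ is the $j$-th column of $V$.
Rescale the first group of coordinates by $n^{-1/2}$ and the second by $n^{-1/4}$.
This gives the stated $\lambda$ and $m=1$.
It also shows that, up to a constant, $\rho$ is the product of Lebesgue measure on the first $K$ columns and $N-K$ copies of a measure $\rho^{(\gamma)}$.
Here $\rho^{(\gamma)}$ is the image of Lebesgue measure on $\R^K$ under
\[
v\mapsto[\,|v|^2;\ \sqrt\gamma\,v\circ v\,].
\]
By Lemma \ref{lem:risk},
\[
\mu=\frac K2+\frac{N-K}{2}\tr\big(\Pi\Sigma(\rho^{(\gamma)})\big).
\]
For every $\gamma\ge0$, $\rho^{(\gamma)}$ is a cone measure of degree $K/2$, and $\rho^{(\gamma)}\to\rho^{(0)}$ vaguely as $\gamma\to0$.
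The measure $\rho^{(0)}$ is carried by the task axis.
Lemma \ref{lem:trace} therefore gives $\tr(\Pi\Sigma(\rho^{(\gamma)}))\to\tr\Sigma(\rho^{(0)})=K/2$.

Without concept labels, the task coefficient equals the RLCT, by Lemmas \ref{lem:trace} and \ref{lem:risk}.
Take $A=(1,-1,0,\dots,0)$.
Let the first row of $B$ be $A_0B_0+(1,\dots,1)$, and let its other entries be $1$.
This is a true parameter at which $(A,V)\mapsto A(V\circ V)$ is a submersion.
Hence the RLCT is at most $N/2$.

For the activation $t\mapsto t^2$, take $M=N=1$, $B_0=0$ and $\E x^4=1$.
The model is linear in the feature $x^2$, with $\Theta=[A;\sqrt\gamma I](B\circ B)$.
The same rescaling shows that a multiple of $\rho$ tends to $\rho^{(\gamma)}$ as the prior of $A$ concentrates at $(1,\dots,1)$.
So $\mu$ comes arbitrarily close to $K/4$, which exceeds $MN/2$ for $K\ge3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cmp}]
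The assumptions place Multitask in case 2 of Theorem \ref{thm:3}.
Twice the difference of the RLCTs is
\[
KN+Mr-K(M+K)-r(N-K)=(K-r)(N-M-K)>0 .
\]
Put $k=K-r$.
By Theorems \ref{thm:2} and \ref{thm:3}, it remains to show
\[
0<k\sum_{i\le M}\omega_i<(N-r)\sum_{i\le k}\omega_i .
\]
The first inequality follows from (\ref{eq:omega}).
If $k\ge M$, the second follows from $k<N-r$.
If $k<M$, it follows from $\sum_{i\le k}\omega_i\ge(k/M)\sum_{i\le M}\omega_i$ and $N-r>M$.
\end{proof}

\end{document}
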